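# A convex semialgebraic set whose polyhedral approximations have intermediate size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order cone of fixed dimension can be approximated within $\epsilon$ by the projection of a polyhedron with $O(\ln\frac1\epsilon)$ inequalities, while a power of $1/\epsilon$ suffices for any fixed convex compact set. We show that a semialgebraic set can lie strictly between these two regimes. We exhibit a convex compact set $K\subset\mathbf R^9$, with an explicit semidefinite representation, such that for all small $\epsilon>0$:

(i) $K$ is approximated within $\epsilon$ by the projection of a polyhedron with at most
$$\exp\Big\{O(1)\sqrt{\ln\tfrac1\epsilon}\;\ln\ln\tfrac1\epsilon\Big\}$$
inequalities;

(ii) every such polyhedron has at least $\exp\{c\sqrt{\ln(1/\epsilon)}\}$ inequalities, where $c>0$ is an absolute constant.

*Key words.* Polyhedral approximation, extended formulations, nonnegative rank, semialgebraic sets.

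## 1. Introduction

A convex program with a linear objective becomes a linear program once its feasible set is replaced by the projection of a polyhedron. The price of this step is the number of inequalities needed for a prescribed accuracy $\epsilon$. Two prices are familiar:

- A fixed convex compact set in $\mathbf R^k$ needs at most $O(\epsilon^{-(k-1)/2})$ inequalities, even without extra variables (Dudley 1974).
- With extra variables, the Euclidean ball and the second-order cone need only $O(k\ln\frac1\epsilon)$ inequalities, and this order is optimal (Ben-Tal and Nemirovski 2001).

This paper asks which prices are possible for a fixed set with a finite algebraic description.

Let $K\subset\mathbf R^k$ be convex and compact. A *polyhedral $\epsilon$-approximation* of $K$ is a finite system of linear inequalities in $\xi\in\mathbf R^k$ and extra variables, such that the projection of its solution set on the $\xi$-space contains $K$ and lies within Euclidean distance $\epsilon$ of $K$. Let $\operatorname{Size}(K,\epsilon)$ be the least number of inequalities in such a system. If $K$ has an interior point, this tolerance agrees, up to a constant factor in $\epsilon$, with the dilation by $1+\epsilon$ used by Ben-Tal and Nemirovski.

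Their construction has been developed in several directions. Kaibel and Pashkovich (2013) extended it to reflection groups, and Bogomolov et al. (2015) obtained polylogarithmic formulations of cyclic polytopes of fixed dimension. Scheiderer (2025) proved that every compact convex semialgebraic set with a Nash-smooth boundary of strictly positive curvature has a conic quadratic representation. Fawzi (2019) proved that the cone of positive semidefinite $3\times3$ matrices has none. The lower bounds of Braun et al. (2015) and Fawzi (2021) for approximating semidefinite constraints grow with the dimension at fixed accuracy. The power lower bounds of Fiorini et al. (2012) and Kwan et al. (2022) in fixed dimension rest on counting or genericity, and concern polytopes with a growing number of free parameters.

For a semialgebraic set, the usual metric quantities, such as widths of caps and error bounds, behave like powers of $\epsilon$. It is natural to expect that extra variables either compress such a power to a power of the logarithm, or at best improve the exponent. This suggests the following question:

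*Let $K$ be a fixed convex compact semialgebraic set. Must $\operatorname{Size}(K,\epsilon)$ either be bounded by a power of $\ln\frac1\epsilon$, or exceed a positive power of $1/\epsilon$ for arbitrarily small values of $\epsilon$?*

The answer is no, even for a set with a small semidefinite representation.

**The set.** Regard $x=(u,z,v,w)\in\mathbf R^4$ as a point $(u,v)$ of the plane together with a line $s\mapsto w+zs$. Put
$$\rho(x)=v-w-uz,$$
and call $x$ a *flag* if $\rho(x)=0$, that is, if the point lies on the line. For $x$ and $y=(u',z',v',w')$, the vertical distances between the point of one and the line of the other are
$$t_1(x,y)=v-w'-uz',\qquad t_2(x,y)=w-v'+u'z .$$
They satisfy
$$t_1-t_2=\rho(x)+\rho(y)+(u-u')(z-z').\tag{1}$$
For $\xi=(x,\xi_5,\dots,\xi_9)\in\mathbf R^9$ set $A=\xi_5-u^2$, $C=\xi_6-z^2$, and
$$F_\xi(y)=\xi_9-2vw'-2wv'-2\xi_7z'+2\xi_8u'+\xi_5z'^2+\xi_6u'^2+2uz'w'-2zu'v'+v'^2+w'^2 .$$
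This expression is affine in $\xi$. At $\xi=\Psi(x):=(x,u^2,z^2,uv,zw,v^2+w^2)$ it equals $t_1^2+t_2^2$.

From now on, $K$ is the set of all $\xi\in[-1,1]^9$ such that
$$\begin{aligned}&(a)\quad A\ge0,\quad C\ge0,\quad |\rho(x)|\le2\sqrt{AC};\\ &(b)\quad\text{for some }\nu\text{ with }2|\nu|\le\sqrt{AC},\quad F_\xi(y)+2\nu\rho(y)\ge0\ \text{ for all }y\in\mathbf R^4 .\end{aligned}\tag{2}$$
Nonnegativity of the quadratic polynomial in $(b)$ is a $5\times5$ linear matrix inequality in $(\xi,\nu)$. The other conditions in (2) say that, for some $A',C',g,\mu$,
$$\begin{pmatrix}1&u&z\\u&\xi_5&v-w-\mu\\z&v-w-\mu&\xi_6\end{pmatrix}\succeq0,\qquad\begin{pmatrix}A'&g\\g&C'\end{pmatrix}\succeq0,$$
$$A'+u^2\le\xi_5,\qquad C'+z^2\le\xi_6,\qquad|\mu|\le g,\qquad2|\nu|\le g .$$
Thus $K$ is a semidefinite representable convex compact set. The point $\xi^0=(0,0,0,0,\frac12,\frac12,0,0,\frac12)$ is in its interior.

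**Theorem 1.1.** *There are absolute constants $c_1,c_2,\epsilon_0>0$ such that the set $K$ given by* (2) *satisfies, for all $\epsilon\in(0,\epsilon_0]$,*
$$\exp\Big\{c_1\sqrt{\ln\tfrac1\epsilon}\Big\}\le\operatorname{Size}(K,\epsilon)\le\exp\Big\{c_2\sqrt{\ln\tfrac1\epsilon}\;\ln\ln\tfrac1\epsilon\Big\}.$$

So $\operatorname{Size}(K,\epsilon)$ grows faster than every power of $\ln\frac1\epsilon$ and more slowly than every positive power of $1/\epsilon$. We know of no earlier semialgebraic set shown to behave in this way.

Both bounds come from writing a number with $\ln\frac1\epsilon$ bits as about $\sqrt{\ln(1/\epsilon)}$ digits of about $\sqrt{\ln(1/\epsilon)}$ bits each. This balance is familiar from Behrend (1946). We also borrow several tools:

- The link between linear descriptions, nonnegative factorizations and communication protocols is due to Yannakakis (1991) and Faenza et al. (2015).
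- The game of Karchmer and Wigderson (1990) was used to build nonnegative factorizations by Hrubeš (2012) and Bazzi et al. (2017).
- Locating a leading difference by hashing and bisection is a standard device; see Nisan (1993).
- The passage from an approximate factorization to a linear system uses an idea of Rothvoß (2013).

The upper bound is proved in §2 and the lower bound in §3. Some open questions are listed in §4.

## 2. The construction

**Nonnegative factorizations.** A *kernel* is a function on a product $X\times Y$, whose arguments we call the row and the column. Its *nonnegative rank* is the least number of terms in a representation $\sum_if_ig_i$, with $f_i\ge0$ depending on the row and $g_i\ge0$ on the column.

A kernel has *cost* at most $h$ if $X\times Y$ can be partitioned into at most $2^h$ rectangles (product sets) on which it is constant. This holds when two players, one knowing the row and the other the column, can both learn its value by exchanging $h$ bits.

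Throughout this section $n$ is a large integer and $H=\sqrt n\ln n$. Constants in $O(\cdot)$ never depend on $n$. Call a kernel *cheap* if its cost is $O(H)$, and *light* if its nonnegative rank is at most $2^{O(H)}$. The following rules are immediate, and they will be nested only a bounded number of times.

1. A function of boundedly many cheap kernels is cheap. A nonnegative cheap kernel is light.
2. A nonnegative combination of $2^{O(H)}$ light kernels is light. So is a product of two light kernels.
3. A kernel is light if it is light on every part of a partition into $2^{O(H)}$ rectangles.

Write $S\sqsubseteq T$ if $T-S$ is light. This relation is transitive and is preserved by the combinations in rule 2. Two such relations between light kernels can be multiplied. By rule 1, *a pointwise inequality between functions of boundedly many cheap kernels holds also in the sense of* $\sqsubseteq$.

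The core of the construction is the following arithmetic statement.

**Proposition 2.1.** *Fix integers $c,c'$ and a real $\eta>0$. Let $u,z,\varphi$ be integer-valued functions of the row, and $u',z',\psi$ integer-valued functions of the column, all bounded in absolute value by $2^{O(n)}$. Put*
$$a=u-u',\qquad b=z-z',\qquad T=\varphi+\psi+c\,uz'+c'ab .$$
*Then $T^2+\eta a^2b^2$ is light.*

We shall write $T$ as a number with cheap digits plus a remainder. The remainder will be replaced by a cheap unbiased estimate, and $\eta a^2b^2$ will pay for the variance.

**Squares of digit expansions.** We first factor a square one scale at a time, in the spirit of the original construction for the disk.

**Lemma 2.2.** *Let $B\ge2^{12}$ be an integer and $a=\sum_{j\ge0}a_jB^j$, where the sum has $O(n)$ terms and the $a_j$ are cheap integer kernels.*

(i) *If $|a_j|\le0.6B$ for all $j$, then $\sum_ja_j^2B^{2j}\sqsubseteq20a^2$. In particular, $a^2$ is light.*

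(ii) *If $|a_j|\le B^2/20$ for all $j$, then $a^2$ is light.*

**Proof.** (i) Let $x_j=a_jB^j$, and let $\theta_j$ be the indicator of $|a_j|\ge\sqrt B$. If $x_j\ne0$ and $i<j$, then $|x_i|\le0.6B^{i+1-j}|x_j|$. Hence
$$-2x_ix_j\le1.2\,B^{i+1-j}x_j^2\qquad(i\le j-2).$$
For neighbouring indices we claim that
$$-2x_{j-1}x_j\le0.9\,\theta_{j-1}x_{j-1}^2+0.9\,(1-\theta_j)x_j^2+2B^{-1/2}x_j^2 .$$
This is clear if $x_j=0$, so let $x_j\neq0$. If $\theta_{j-1}=1$ and $\theta_j=0$, use $|x_{j-1}|\le0.6|x_j|$ and the inequality $2s\le0.9(1+s^2)$, valid for $0\le s\le0.6$. In all other cases $|x_{j-1}|\le B^{-1/2}|x_j|$.

Each displayed inequality involves two cheap kernels, so it holds in the sense of $\sqsubseteq$. Summing them gives
$$\Big(0.1-2B^{-1/2}-\frac{1.2}{B-1}\Big)\sum_jx_j^2\sqsubseteq a^2,$$
and the factor in parentheses exceeds $1/20$.

(ii) Write $a_j=B\gamma_{j+1}+a_j'$ with integers $\gamma_{j+1},a'_j$ and $|a_j'|\le B/2$, and put $\gamma_0=0$. Then $|\gamma_j|\le B/10$, and (i) applies to the digits $a_j'+\gamma_j$. $\square$

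**Proof of Proposition 2.1.** *Step 1: Digits.* Adding one integer constant to $u,u',z,z'$ and adjusting $\varphi,\psi$, we may assume that $u,u',z,z'\ge0$. Let $D$ be the least power of 2 with $D\ge n$. Let $B=D^s$, where $s=\lceil\sqrt n/\log_2D\rceil$, so that $\log_2B=\sqrt n+O(\ln n)$. Choose $m=2^d=O(\sqrt n)$ such that $u,u',z,z'<B^{m-1}$. Let $u_j,u_j',z_j,z_j'$, $0\le j<m$, be the digits in base $B$.

The players announce the six leading bits of each digit. This takes $O(m)$ bits, so by rule 3 we may work on one of the resulting rectangles. There $u_j-u_j'$ is known within $B/64$. Hence there are constants $\gamma_j\in\{-1,0,1\}$, with $\gamma_0=\gamma_m=0$, such that
$$|u_j-u_j'-B\gamma_{j+1}|\le B/2+B/64 .$$
Replace $u_j$ by $u_j-B\gamma_{j+1}+\gamma_j$, which does not change $\sum_ju_jB^j$. Treat $z$ in the same way. Now $u_j,z_k$ are still functions of the row, $|u_j|,|z_k|\le2B$, and
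$$a_j:=u_j-u_j',\qquad b_k:=z_k-z_k'$$
are at most $0.6B$ in absolute value. All these digits are cheap.

Let $p_j$ and $q_k$ be the indicators of $a_j\ne0$ and $b_k\ne0$. By Lemma 2.2(i),
$$\Lambda:=\sum_jp_jB^{2j}\sqsubseteq20a^2,\qquad\Lambda':=\sum_kq_kB^{2k}\sqsubseteq20b^2.\tag{3}$$

*Step 2: Splitting a product.* We use two classical facts. Each bit of the product of two $k$-bit integers is computed by a Boolean circuit of fan-in two and depth $O(\ln k)$ (Wallace 1964). If two players hold inputs on which such a circuit of depth $h$ takes different values, they can find a position where their inputs differ by exchanging $O(h)$ bits (Karchmer and Wigderson 1990). To do so, they walk down from the output through gates on which they disagree.

Fix $j,k$. The first player knows $\Theta=u_jz_k+4B^2$, and the second knows $\Theta'=u_j'z_k'+4B^2$. Both numbers lie in $[0,8B^2]$. Let $\Theta_i,\Theta_i'$, $0\le i\le2s$, be their digits in base $D$. For each $i$ define $Q_{jki}$ by the following protocol.

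- The players exchange $\Theta_i$ and $\Theta_i'$. If these agree, the output is their common value.
- Otherwise they take the first bit in which these digits differ. Using a circuit for that bit, they find a position where the binary codes of $(u_j,z_k)$ and $(u_j',z_k')$ differ. The output is $\Theta_i$ if the position belongs to the first argument, and $\Theta_i'$ if it belongs to the second.

The cost of $Q_{jki}$ is $O(\ln n)$. Put $Q_{jk}=\sum_iQ_{jki}D^i-4B^2$, so that $|Q_{jk}|\le5B^2$.

If $b_k=0$, the output is always $\Theta_i$, so $Q_{jk}=u_jz_k=u_jz_k'$. If $a_j=0$, the output is always $\Theta'_i$, so $Q_{jk}=u_j'z_k'=u_jz_k'$. Consequently,
$$r_{jk}:=c\,(u_jz_k'-Q_{jk})+c'a_jb_k$$
vanishes unless $p_jq_k=1$. It depends only on $u_j,u'_j,z_k,z'_k$, and $|r_{jk}|=O(B^2)$. We have
$$T=S+\sum_{j,k}r_{jk}B^{j+k},\qquad S:=\varphi+\psi+c\sum_{j,k}Q_{jk}B^{j+k}.\tag{4}$$

Let $\gamma$ be an integer constant with $|\gamma|\le2^{O(n)}$. Expand $\varphi$, $\psi$ and the constant part of $S+\gamma$ in base $D$, with signs. The coefficient of $D^l$ in $S+\gamma$ consists of these three digits and of the terms $cQ_{jki}$ with $i+s(j+k)=l$. There are at most $3m$ such terms. The coefficient therefore has cost $O(m\ln n)=O(H)$, and its absolute value is $O(mD)\le D^2/20$. By Lemma 2.2(ii), $(S+\gamma)^2$ is light. Rule 3 now gives
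$$(S+R)^2\text{ is light for every cheap integer kernel }R\text{ with }|R|\le2^{O(n)}.\tag{5}$$

*Step 3: Sampling the nonzero digits.* Take a prime $N\in[B^6,2B^6]$ and the complete binary tree with leaves $0,\dots,m-1$, ordered from left to right. For each height $l=1,\dots,d$ choose independent uniform residues $\sigma_l,\tau_l$ modulo $N$. Label leaf $j$ by $a_j\bmod N$. Label a node of height $l$ by $\sigma_l$ times the label of its left child plus $\tau_l$ times the label of its right child.

For fixed random choices, every label is a function of the row minus a function of the column, so its cost is $O(\sqrt n)$. Let $\chi_j=1$ if all labels on the path from leaf $j$ to the root are nonzero, and $\chi_j=0$ otherwise. Then $\chi_j$ is cheap and $\chi_j\le p_j$. Exposing the random choices one height at a time gives
$$\mathbf E\chi_j=(1-1/N)^d\,p_j .$$

Let $J$ be the largest $j$ with $\chi_j=1$, or $-\infty$ if there is none. A node with a nonzero label has a child with a nonzero label. So $J$ is found by descending from the root, moving to the right child whenever its label is nonzero. Thus $J$ is cheap.

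Choose also a uniform index $j_0\in\{0,\dots,m-1\}$, and define integer weights
$$\lambda_j=\begin{cases}p_j,&J-2\le j\le J,\\ m\,p_j\,[j=j_0],&\text{otherwise},\end{cases}$$
where brackets denote indicators. Averaging over $j_0$ first, we get
$$\mathbf E\lambda_j=p_j,\qquad\mathbf E\lambda_j^2=p_j+(m-1)\,\mathbf E\big(p_j\,[\,j\notin\{J-2,J-1,J\}]\big).$$
For fixed random choices, the following inequalities hold in the sense of $\sqsubseteq$:
$$p_j\,[\,j\notin\{J-2,J-1,J\}]\le(p_j-\chi_j)+[\,j\le J-3],\qquad\sum_{j\le J-3}B^{2j}\le2B^{2J-6},\qquad[J=j]\le p_j .$$
The last of them gives $B^{2J}\sqsubseteq\Lambda$. There are only $N^{2d}m=2^{O(H)}$ random choices, so we may average over them. Since $\mathbf E(p_j-\chi_j)\sqsubseteq dB^{-6}p_j$, we obtain
$$\sum_j\mathbf E\lambda_j^2\,B^{2j}\sqsubseteq(1+\theta)\Lambda,\qquad\theta:=m(d+2)B^{-6}.\tag{6}$$
Construct weights $\mu_k$ for the digits $b_k$ in the same way, independently of the $\lambda_j$.

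*Step 4: Paying for the variance.* Put
$$R=\sum_{j,k}\lambda_j\mu_k\,r_{jk}B^{j+k}.$$
For fixed random choices, $R$ is cheap: the players find $J$ and its counterpart for $b$, and then exchange at most four digits of each of $u,u',z,z'$. By (4), $S+\mathbf ER=T$. Hence
$$T^2=\mathbf E(S+R)^2-\mathbf E(R-\mathbf ER)^2 .$$
The first term on the right is light by (5). It remains to show that $\mathbf E(R-\mathbf ER)^2\sqsubseteq\eta a^2b^2$.

The difference $R-\mathbf ER$ is the sum of the $m^2$ cheap kernels $x_{jk}=(\lambda_j\mu_k-p_jq_k)r_{jk}B^{j+k}$. The kernel $m^2\sum x_{jk}^2-(\sum x_{jk})^2$ is the sum of the squares of their pairwise differences, so it is light. Using $|r_{jk}|=O(B^2)$, then (6) and (3), we get
$$\begin{aligned}\mathbf E(R-\mathbf ER)^2&\sqsubseteq O(m^2B^4)\sum_{j,k}\mathbf E(\lambda_j\mu_k-p_jq_k)^2B^{2j+2k}\\&=O(m^2B^4)\Big[\sum_j\mathbf E\lambda_j^2B^{2j}\cdot\sum_k\mathbf E\mu_k^2B^{2k}-\Lambda\Lambda'\Big]\\&\sqsubseteq O(m^2B^4\theta)\,a^2b^2 .\end{aligned}$$
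Since $m^2B^4\theta=m^3(d+2)B^{-2}\to0$, the proof is complete. $\square$

**Positive definite forms.** We now pass from integers to reals. Call a kernel *nearly light* if, for every fixed $\kappa$, it is uniformly within $2^{-\kappa n}$ of a light kernel. This property survives sums of $2^{O(H)}$ terms and the gluing in rule 3. It also survives multiplication by a nonnegative function of the row, or of the column, that is bounded by $2^{O(n)}$. Call a kernel *separable* if it is a function of the row plus a function of the column.

**Proposition 2.3.** *Let $\hat x$ be a flag depending on the row, $\hat y$ a flag depending on the column, and $d_1,\dots,d_k$ a fixed number of separable kernels. Assume that the coordinates of the flags and the summands of the $d_i$ are bounded by $2^{O(n)}$. Put*
$$\zeta=\big(t_1(\hat x,\hat y),\,t_2(\hat x,\hat y),\,d_1,\dots,d_k\big).$$
*Let $M$ be a symmetric matrix whose entries are fixed polynomials in vectors $\sigma$ and $\sigma'$. Here $\sigma$ depends on the row, $\sigma'$ depends on the column, and both are bounded by $O(1)$. If the least eigenvalue of $M$ is everywhere at least a fixed positive number, then $\zeta^TM\zeta$ is nearly light.*

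**Proof.** After appending monomials to $\sigma$ and $\sigma'$, we may assume that $M$ is affine in each of them. Cut their ranges into $O(1)$ cubes of a fixed fine grid, and consider a nonempty rectangle on which each lies in one cube.

Write $\sigma$ and $\sigma'$ as convex combinations of the vertices of their cubes. Then $M$ is a combination of its values at pairs of vertices. Each coefficient is a nonnegative function of the row times a nonnegative function of the column. If the grid is fine enough, all these values of $M$ are positive definite. So it suffices to treat a fixed positive definite $M$.

Let $a,b$ be the differences of the $u$- and $z$-coordinates of the two flags. By (1), $t_1-t_2=ab$, so $\zeta^TM\zeta$ is a positive definite form in $(t_1,ab,d_1,\dots,d_k)$. It remains positive definite after a small multiple of $a^2b^2$ is subtracted.

Every positive definite form is a positive combination of squares of linear forms with integer coefficients. Indeed, such combinations form a convex set that is dense in the semidefinite cone. Therefore $\zeta^TM\zeta$ is a positive combination of $O(1)$ kernels
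$$(\varphi+\psi+c\,uz'+c'ab)^2+\eta a^2b^2,$$
with fixed integers $c,c'$ and fixed $\eta>0$. Round $u,z,u',z'$ to multiples of $2^{-l}$ and $\varphi,\psi$ to multiples of $4^{-l}$, where $l$ is a large constant multiple of $n$. This changes the kernel by as small a power of $2^{-n}$ as we wish. The rounded kernel, multiplied by $16^l$, is light by Proposition 2.1. $\square$

Taking $\hat x=\hat y=0$ shows that the conclusion also holds for uniformly positive definite forms in the $d_i$ alone.

**A linear description of $K$.** For parameters $\alpha',\beta'>0$ and $\bar u',\bar z'\in\mathbf R$, put
$$G(\xi)=\beta'^2\big[A+(u-\bar u')^2\big]+\alpha'^2\big[C+(z-\bar z')^2\big].$$
Consider the inequalities
$$G(\xi)\pm\alpha'\beta'\big[\rho(x)+(u-\bar u')(z-\bar z')\big]\ge0,\tag{7}$$
$$G(\xi)+F_\xi(y)\ge0,\qquad\text{for }y\in\mathbf R^4\text{ with }|\rho(y)|\le2\alpha'\beta'.\tag{8}$$
The terms $u^2,z^2,uz$ cancel, so all these inequalities are linear in $\xi$.

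**Lemma 2.4.** *A point $\xi\in[-1,1]^9$ belongs to $K$ if and only if it satisfies all inequalities* (7) *and* (8).

**Proof.** The left side of (7) is smallest at $\bar u'=u$, $\bar z'=z$. So (7) says that $\beta'^2A+\alpha'^2C\ge\alpha'\beta'|\rho(x)|$ for all $\alpha',\beta'>0$, which is $(2.a)$.

Given $(2.a)$, taking the infimum over $\alpha',\beta',\bar u',\bar z'$ turns (8) into
$$F_\xi(y)+\sqrt{AC}\,|\rho(y)|\ge0\quad\text{for all }y .$$
This follows from $(2.b)$. For the converse we use the lemma of Yuan (1990): if the maximum of two real quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite. Applied to the homogenizations of $F_\xi\pm\sqrt{AC}\rho$, it gives $(2.b)$. $\square$

**Factoring the slacks.** For $R\ge1$, let $Y(R)$ be the set of left sides of (7) and (8) whose parameters, including the coordinates of $y$, are at most $R$ in absolute value and satisfy $\alpha',\beta'\ge1/R$. Let
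$$X_n=(1-2^{-n})K+2^{-n}\xi^0\subset K .$$

**Proposition 2.5.** *The kernel $(\xi,\ell)\mapsto\ell(\xi)$ on $X_n\times Y(2^n)$ is nearly light.*

**Proof.** The functions $A$ and $C$ are concave in $\xi$. So on $X_n$ the numbers $\alpha=\sqrt A$ and $\beta=\sqrt C$ lie in $[2^{-n},1]$. For each row $\xi$ fix $\nu$ as in $(2.b)$, and put
$$\tilde x=(u,z,\tilde v,\tilde w):=(u,z,v+\nu,w-\nu).$$
Below, $t_i$ stands for $t_i(\tilde x,y)$.

By (1) and the formula for $F_\xi$, the polynomial $F_\xi(y)+2\nu\rho(y)-t_1^2-t_2^2$ depends only on $(u',z')$. Its quadratic part is $\alpha^2z'^2+\beta^2u'^2-2\nu u'z'$, which is positive definite. The polynomial is nonnegative, because $v'$ and $w'$ can be chosen to make $t_1=t_2=0$. Hence it equals
$$\alpha^2(z'-\bar z)^2+\beta^2(u'-\bar u)^2-2\nu(z'-\bar z)(u'-\bar u)+\gamma,$$
where $\bar u,\bar z$ and $\gamma\ge0$ are functions of the row bounded by $2^{O(n)}$. Put
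$$e_1=\alpha(z'-\bar z),\quad e_2=\beta(u'-\bar u),\quad e_3=\alpha'(z-\bar z'),\quad e_4=\beta'(u-\bar u'),\quad e_5=\alpha\beta'-\alpha'\beta .$$
The left side of (7) is
$$(e_3^2+e_4^2\pm e_3e_4)+e_5^2+\alpha'\beta'\big(2\alpha\beta\pm\rho(x)\big).\tag{9}$$
The left side of (8) is
$$\Big(t_1^2+t_2^2+e_1^2+e_2^2-\frac{2\nu}{\alpha\beta}e_1e_2+e_3^2+e_4^2\Big)+e_5^2+\gamma+\big(2\alpha\beta\alpha'\beta'-2\nu\rho(y)\big).\tag{10}$$
The last term of (9) and the term $\gamma$ have nonnegative rank at most one. The last term of (10) has nonnegative rank at most two, since it equals
$$\tfrac12(\alpha\beta+2\nu)\big(2\alpha'\beta'-\rho(y)\big)+\tfrac12(\alpha\beta-2\nu)\big(2\alpha'\beta'+\rho(y)\big).$$
Also, $e_5^2=\alpha^2\alpha'^2(\beta'/\alpha'-\beta/\alpha)^2$ is nearly light by Proposition 2.3.

Partition the domain into $O(n^4)$ rectangles by fixing powers of two $\alpha_0,\beta_0,\alpha_0',\beta_0'$ with $\alpha_0\le\alpha<2\alpha_0$, and likewise for $\beta,\alpha',\beta'$. On such a rectangle the kernels
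$$d_1=\alpha_0(z'-\bar z),\quad d_2=\beta_0(u'-\bar u),\quad d_3=\alpha_0'(z-\bar z'),\quad d_4=\beta_0'(u-\bar u')$$
are separable. For $i\le4$, $e_i$ equals $d_i$ times a function of the row or of the column with values in $[1,2)$. Proposition 2.3 therefore handles the first term of (9).

In (10), the points $\tilde x$ and $y$ need not be flags. We shall move them to flags $\hat x$ and $\hat y$, using only the bounds
$$|\rho(\tilde x)|\le3\alpha\beta,\qquad|\rho(y)|\le3\alpha'\beta' .$$
Write $\hat t_i=t_i(\hat x,\hat y)$. The task has two symmetries. One exchanges primed and unprimed data. The other applies $(u,z,v,w)\mapsto(z,u,-w,-v)$ to both points, and exchanges $\alpha$ with $\beta$ and $\bar u$ with $\bar z$ for both players. Each preserves the two bounds, exchanges $t_1$ with $-t_2$, and permutes $d_1,\dots,d_4$. Up to the first symmetry, there are two cases.

*Case 1: $\alpha_0'\le2\alpha_0$ and $\beta_0'\le2\beta_0$.* Splitting the rows into two classes and using the second symmetry, we may assume that
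$$|\bar u-u|/\alpha\le|\bar z-z|/\beta .$$
A real number is at distance less than $\beta_0$ from at most one of $0,2\beta_0,4\beta_0$. After a further splitting into $O(1)$ rectangles, we therefore have a constant $h\in\{0,2\beta_0,4\beta_0\}$ with
$$|\bar z-z-h|\ge\beta_0,\qquad|\bar z'-z'+h|\ge\beta_0 .$$
Define
$$\delta=-\frac{\rho(\tilde x)+h(\bar u-u)}{\bar z-z-h},\qquad\delta'=-\frac{\rho(y)}{\bar z'-z'+h}.$$
Since $|\bar z-z|\le5|\bar z-z-h|$, we have $|\delta|\le26\alpha$. Since $\beta'\le4\beta_0$, we have $|\delta'|\le12\alpha'$. Substitution shows that
$$\hat x=(u+\delta,\ z+h,\ \tilde v+\delta\bar z,\ \tilde w-h\bar u),\qquad\hat y=(u'+\delta',\ z',\ v'+\delta'(\bar z'+h),\ w')$$
are flags, and that
$$t_1=\hat t_1+\frac{\delta}{\alpha_0}d_1,\qquad t_2=\hat t_2-\frac h{\beta_0}d_2-\frac{\delta'}{\alpha_0'}d_3 .$$
These coefficients are bounded, and $|2\nu/(\alpha\beta)|\le1$. So the first term of (10) is a uniformly positive definite form in $(\hat t_1,\hat t_2,d_1,\dots,d_4)$, of the kind covered by Proposition 2.3.

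*Case 2: $\alpha_0\ge4\alpha_0'$ and $\beta_0'\ge4\beta_0$.* Then $\alpha>2\alpha'$ and $\beta'>2\beta$. Let $d_5$ be the constant $\alpha_0\beta_0'$. We have
$$|\rho(\tilde x)|,\ |\rho(y)|\le6d_5,\qquad\frac{e_5}{d_5}=\frac{\alpha}{\alpha_0}\frac{\beta'}{\beta_0'}-\frac{\beta}{\beta_0'}\frac{\alpha'}{\alpha_0}\ge\frac34,$$
and the four ratios in the last expression are bounded. Obtain flags $\hat x,\hat y$ by subtracting $\rho(\tilde x)$ from $\tilde v$ and $\rho(y)$ from $v'$. Then
$$t_1=\hat t_1+\frac{\rho(\tilde x)}{d_5}\,d_5,\qquad t_2=\hat t_2-\frac{\rho(y)}{d_5}\,d_5 .$$
The first term of (10), together with $e_5^2$, is now a uniformly positive definite form in $(\hat t_1,\hat t_2,d_1,\dots,d_5)$. Proposition 2.3 applies again. $\square$

**Proof of the upper bound in Theorem 1.1.** By Proposition 2.5, there are $M\le2^{O(H)}$ and maps $f,g$ into $\mathbf R_+^M$ such that
$$|\ell(\xi)-f(\xi)^Tg(\ell)|\le2^{-3n}\qquad\big(\xi\in X_n,\ \ell\in Y(2^n)\big).$$
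After deleting the identically zero components of $f$, the map $g$ is bounded.

Identify $\ell$ with its ten coefficients, and consider the vectors $(\ell,g(\ell))$. Choose among them a basis of their span, indexed by $\ell_1,\dots,\ell_k$ with $k\le M+10$, whose volume is at least half the supremum over all such bases. By Cramer's rule, every $(\ell,g(\ell))$ is a combination of the basis vectors with coefficients in $[-2,2]$.

Let $P_n$ be the projection on the $\xi$-space of the solution set of
$$\xi\in[-1,1]^9,\qquad\omega\in\mathbf R^M_+,\qquad|\ell_j(\xi)-\omega^Tg(\ell_j)|\le2^{-3n}\quad(j=1,\dots,k).$$
This system has $O(M)$ inequalities, and $X_n\subset P_n$. For $\xi\in P_n$, $\ell\in Y(2^n)$ and large $n$,
$$\ell(\xi)\ge\omega^Tg(\ell)-2k\,2^{-3n}\ge-2^{-n}.$$
Thus $P_n\subset K(2^n)$, where
$$K(R)=\{\xi\in[-1,1]^9\mid\ell(\xi)\ge-1/R\ \text{ for all }\ell\in Y(R)\}.$$

The compact sets $K(R)$ decrease with $R$, and their intersection is $K$ by Lemma 2.4. Hence the largest distance from a point of $K(R)$ to $K$ tends to zero. By the Tarski–Seidenberg theorem, this distance is a semialgebraic function of $R$. A semialgebraic function tending to zero at infinity is eventually at most $R^{-c}$ for some $c\in(0,1]$ (see Bochnak et al. 1998, Chapter 2).

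It follows that $(P_n-2^{-n}\xi^0)/(1-2^{-n})$ contains $K$ and lies within $O(2^{-cn})$ of $K$. Taking $n$ to be a suitable constant multiple of $\ln\frac1\epsilon$ gives the upper bound. $\square$

## 3. A lower bound

We now show that the square root in the exponent cannot be improved. The reason is that two flags can make $t_1^2+t_2^2$ small in many nearly independent ways, one for each division of the scales between $u$ and $z$. A term of a nonnegative factorization must avoid all of them, and each one halves its measure.

**Proposition 3.1.** *Let $m$ be a positive integer and $0<\epsilon\le2^{-80m^2}$. If a polyhedral $\epsilon$-approximation of $K$ has $M$ inequalities, then $M+1\ge2^m/6$.*

The near-independence comes from the following estimate.

**Lemma 3.2.** *Let $F,G$ be real, bounded, measurable functions of bounded support on $\mathbf R^2$. Then*
$$\Big|\iiint F(z,w)\big[G(u,w+uz+1)-G(u,w+uz)\big]\,dw\,du\,dz\Big|\le4\|F\|_2\|G\|_2 .$$

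**Proof.** Take Fourier transforms in the second variable. The integral becomes
$$\int(e^{2\pi is}-1)\iint\overline{\hat F(z,s)}\,\hat G(u,s)\,e^{2\pi isuz}\,du\,dz\,ds .$$
By Plancherel's theorem, the operator with kernel $e^{2\pi isuz}$ has norm $|s|^{-1/2}$ on $L^2(\mathbf R)$. Also,
$$|e^{2\pi is}-1|\le\min(2,2\pi|s|)\le4|s|^{1/2}.$$
The Cauchy–Schwarz inequality in $s$ completes the proof. $\square$

**Proof of Proposition 3.1.** We may assume that $M+1<4^m$. Put
$$Q=4^m,\qquad B=2^{8m},\qquad W=B^{m+1},\qquad\tau=m^2Q^2/B,$$
so that $2^{-4m}\le\tau\le4^{-m-1}$.

*Step 1: A factorization.* Let $x,y$ be flags with all coordinates in $[-\frac12,\frac12]$. Then $\Psi(x)\in K$. The affine function $\xi\mapsto F_\xi(y)$ is nonnegative on $K$, and its gradient has norm less than 3. So $F_\xi(y)+3\epsilon\ge0$ is a consequence of the approximating system.

By the Farkas lemma, this function is a nonnegative combination of the $M$ slacks of the system and the constant 1. Evaluating at a lift of $\Psi(x)$, we obtain
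$$t_1(x,y)^2+t_2(x,y)^2+3\epsilon=\sum_{i=0}^Mf_i(x)g_i(y),\qquad f_i,g_i\ge0 .$$
The lifts and the multipliers can be chosen semialgebraically, so all sets below are measurable.

Rescale $u,z$ by $2W$ and $v,w$ by $4W^2$. We get a factorization with $M+1$ terms, again denoted by $f_ig_i$, of the kernel
$$k(x,y)=t_1^2+t_2^2+\epsilon',\qquad\epsilon'=48W^4\epsilon\le\tau^2 .$$
It is valid for all flags with $|u|,|z|\le W$ and $|v|,|w|\le2W^2$. For flags,
$$t_1=w-w'+u(z-z'),\qquad t_2=w-w'+u'(z-z').\tag{11}$$

*Step 2: Forbidden pairs.* Let $\Omega$ be the set of all
$$\omega=(u_1,\dots,u_m,z_1,\dots,z_m,w)\in[0,Q]^{2m}\times[0,W].$$
Give the real "digits" $u_i,z_i$ the uniform probability measure and $w$ the Lebesgue measure, so that $\Omega$ has measure $W$. Let $x(\omega)$ be the flag with
$$u=\sum_iu_iB^i,\qquad z=\sum_iz_iB^{-i}$$
and the given $w$. Let $x^+(\omega)$ be the flag with the same $u,z$ and with $w+1$ in place of $w$. Both lie in the range of the factorization.

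By (11), $k(x(\omega),x^+(\omega))\ge2$. Hence, for some index $i$, the set
$$S=\{\omega\in\Omega\mid f_i(x(\omega))\,g_i(x^+(\omega))\ge2/(M+1)\}$$
has measure at least $W/(M+1)$. For $j=0,\dots,m$ define
$$V_j(\omega)=(u_{j+1},\dots,u_m,\ z_1,\dots,z_j),\qquad n_j(\omega)=w+\sum_{j<l\le r\le m}u_rz_lB^{r-l}.$$
Note that $0\le n_j-w\le W$.

Suppose that $V_j(\omega)=V_j(\tilde\omega)$, and expand (11) for the pair $(x(\omega),x^+(\tilde\omega))$. Only differences $z_l-\tilde z_l$ with $l>j$ occur. In the terms with $r\ge l$ we have $u_r=\tilde u_r$, and the terms with $r<l$ contribute at most $\tau$ in total. Therefore both $t_1$ and $t_2$ are within $\tau$ of $n_j(\omega)-n_j(\tilde\omega)-1$.

We claim that *there are no $\omega,\tilde\omega\in S$ with $V_j(\omega)=V_j(\tilde\omega)$ and $n_j(\omega)=n_j(\tilde\omega)+1$.* For such a pair we would have
$$\frac4{(M+1)^2}\le k\big(x(\omega),x^+(\tilde\omega)\big)\,k\big(x(\tilde\omega),x^+(\omega)\big)\le3\tau^2\cdot19<\frac4{16^m},$$
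which contradicts $M+1<4^m$.

Let $h_j$ be the indicator of the set $\{(V_j(\omega),n_j(\omega))\mid\omega\in S\}$. Then $h_j(V,n)=0$ unless $n\in[0,2W]$, and the claim says that
$$h_j(V,n)+h_j(V,n+1)\le1.\tag{12}$$

*Step 3: The measure of $S$.* For $\sigma\in\mathbf Z^{m+1}$ put
$$I(\sigma)=\mathbf E\int_{\mathbf R}\prod_{j=0}^mh_j(V_j,n_j+\sigma_j)\,dw,$$
where the expectation is over the digits. The measure of $S$ is at most $I(0)$.

For $\sigma\in\{0,1\}^{m+1}$, the integrand vanishes unless $w\in[-W-1,2W]$. By (12), the average of $I(\sigma)$ over these $\sigma$ is therefore at most $2^{-m-1}\cdot4W$.

Adding the same number to all $\sigma_j$ does not change $I$. We show next that, for $1\le l\le m$, adding 1 to each of $\sigma_0,\dots,\sigma_{l-1}$ changes $I$ by at most $8W/Q$.

Fix all digits except $u_l$ and $z_l$. The factors with $j\ge l$ do not involve $u_l$. The factors with $j<l$ involve $z_l$ and $w$ only through
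$$w+\vartheta z_l+u_lz_l,\qquad\vartheta=\sum_{r>l}u_rB^{r-l}.$$
After the substitution $w\mapsto w-\vartheta z_l$, the integrand thus has the form $F(z_l,w)\,G(u_l,w+u_lz_l)$. The change in $\sigma$ adds 1 to the last argument of $G$.

Extend $F$ and $G$ by zero when their first argument is outside $[0,Q]$. Both take values in $\{0,1\}$. For a fixed first argument, each is supported in an interval of length $2W$. So $\|F\|_2^2,\|G\|_2^2\le2WQ$. The pair $(u_l,z_l)$ has density $Q^{-2}$, and Lemma 3.2 bounds the change by $4Q^{-2}\cdot2WQ=8W/Q$, as required.

Every $\sigma\in\{0,1\}^{m+1}$ is reached from $0$ by a common shift and at most $m$ such changes or their inverses. Consequently,
$$\frac W{M+1}\le I(0)\le2^{1-m}W+\frac{8mW}{Q}\le6\cdot2^{-m}W .\qquad\square$$

Taking $m=\big\lfloor\sqrt{\log_2(1/\epsilon)/80}\big\rfloor$ gives the lower bound in Theorem 1.1.

## 4. Concluding remarks

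The lower bound uses very little about $K$. It needs only that $K$ contains the points $\Psi(x)$ and satisfies the inequalities $F_\xi(y)\ge0$, for flags $x,y$ with coordinates in $[-\frac12,\frac12]$. It therefore holds for every convex compact set with these two properties. The particular conditions (2) serve the upper bound. They make the quadratic forms in (9) and (10) uniformly positive definite, which supplies the term $\eta a^2b^2$ of Proposition 2.1.

The upper bound concerns the existence of a small linear system. We have not estimated the time needed to write it down, and the constants are far too large for computation.

Three questions remain open here.

1. Can the factor $\ln\ln\frac1\epsilon$ be removed? It enters in Steps 2 and 3 of the proof of Proposition 2.1.
2. For which $\theta\in(0,1)$ is there a convex compact semialgebraic set with $\ln\operatorname{Size}(\cdot,\epsilon)=(\ln\frac1\epsilon)^{\theta+o(1)}$? Theorem 1.1 shows that $\theta=\frac12$ occurs.
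3. What is the least dimension in which intermediate growth occurs? We have shown that it is at most nine.
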